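\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Divergence estimation from paired samples]{Divergence Measures Estimation from Paired Samples: the Best Relative Errors Are $4/3$, $3/4$ and $0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a $\phi$-divergence $J$ between the laws of $X$ and $Y$ be estimated from $n$ copies of the pair $(X,Y)$. The efficient standard error $\sigma/\sqrt n$, which a wavelets plug-in estimator attains, depends on how $X$ and $Y$ are coupled. We find the smallest possible value of $\sigma/J$, over all margins and all couplings, as $J\to0$. Although all smooth divergences agree to second order, the answer depends on $\phi$, and it takes exactly three values. It is $3/4$ for the Kullback-Leibler measure and for the R\'enyi and Tsallis measures of order $\alpha\neq1/2$. It is $4/3$ for $\alpha=1/2$ and for the symmetrized Tsallis and Kullback-Leibler measures. It is $0$ for the Jensen-Shannon measure. Under a fixed two-sided bound on the likelihood ratio it is always $4/3$. We also identify the optimal pairs: for the constant $4/3$, their standardized likelihood ratio tends to a Student law with seven degrees of freedom. For the $\chi^2$-divergence, the sharp inequality $\sigma\geq\frac34J$ holds whatever the size of $J$.
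\end{abstract}

\maketitle

\section{Introduction}

\subsection{General Introduction}

This paper is about how much can be gained, when a divergence between two laws is estimated, by observing the two samples in pairs. Let $X$ and $Y$ take values in the same measurable space and have equivalent laws, with densities $f$ and $g$ with respect to a measure $\mu$. For a convex function $\phi$ with $\phi(1)=0$, put
\begin{equation}
J=J(f,g)=\int g\,\phi(r)\,d\mu,\qquad r=f/g .
\end{equation}
The main examples are the following.

\smallskip
\noindent (1) The Tsallis measure $\mathcal D_{T,\alpha}=(\int f^\alpha g^{1-\alpha}d\mu-1)/(\alpha-1)$, for $\alpha>0$, $\alpha\ne1$. The R\'enyi measure $\mathcal D_{R,\alpha}=\log(1+(\alpha-1)\mathcal D_{T,\alpha})/(\alpha-1)$ is a function of it. The orders $1/2$ and $2$ give the squared Hellinger distance and the $\chi^2$-divergence.

\smallskip
\noindent (2) The Kullback-Leibler measure $\mathcal D_{KL}=\int f\log(f/g)\,d\mu$.

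\smallskip
\noindent (3) The symmetrized forms $(J(f,g)+J(g,f))/2$, and the Jensen-Shannon measure $\frac12\mathcal D_{KL}(f,\frac{f+g}2)+\frac12\mathcal D_{KL}(g,\frac{f+g}2)$.

\smallskip
We work under two conditions, which all these examples satisfy.

\smallskip
\noindent C1-$\phi$. The function $\phi$ is $C^\infty$ on $(0,\infty)$, $\phi''>0$, $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$.

\smallskip
\noindent C2-$\phi$. For some real numbers $\alpha_0$ and $\alpha_\infty$, we have $\phi''(r)\asymp r^{\alpha_0-2}$ on $(0,1]$ and $\phi''(r)\asymp r^{\alpha_\infty-2}$ on $[1,\infty)$.

\smallskip
Here $\asymp$ means that the quotient lies between two positive constants. The values of $\phi'(1)$ and $\phi''(1)$ are a normalization and have no effect on relative errors.

\subsection{Statistical Estimation}

We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)$. Define
\begin{equation}\label{defW}
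\begin{gathered}
a(r)=\phi'(r),\qquad b(r)=r\phi'(r)-\phi(r),\\
U=r(X),\qquad R=r(Y),\qquad W=a(U)-b(R).
\end{gathered}
\end{equation}
We call the law $\Pi$ of $(X,Y)$ a \emph{pairing} if its margins are equivalent and $a(U)$ and $b(R)$ are square integrable. Then $\E W=J$, and $W-J$ is the influence function of $J$. We write $\sigma^2=\Var\,W$. An efficient estimator has relative standard error $\sigma/(J\sqrt n)$ (see Theorem \ref{thCLT}).

If $X$ and $Y$ are independent and $r\to1$ uniformly, then $\sigma^2\sim4J$, so that $\sigma/J\to\infty$. Dependence can remove this blow-up. For the Kullback-Leibler measure, with $Y$ standard normal and $X=Y+\eps$, one finds $\sigma^2=e^{2J}-1-2J$, so that $\sigma/J\to\sqrt2$. In the comparison of two means, a perfect pairing removes the error altogether. We ask whether the same can happen here:

\begin{center}
\emph{How small can the most favourable pairing make $\sigma/J$?}
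\end{center}

For independent samples the theory is well developed. Ba, Lo and Ba \cite{ba} study wavelets plug-in estimators and their symmetrized versions. Asymptotically normal estimators are also given by Moon and Hero \cite{moon}, Kandasamy et al.\ \cite{kan} and Holzmann and Meister \cite{holz}. Efficiency is established by Berrett and Samworth \cite{ber}. The paired design is listed in \cite{ba}, as situation (B2), and is left untreated there. For categorical pairs, divergences serve as measures of departure from marginal homogeneity (see Tomizawa et al.\ \cite{tom}). In simulation, pairing is the method of common random numbers \cite{gla}. For \emph{given} margins, $\sigma$ is smallest when $U$ and $R$ are comonotone, by the classical Hoeffding-Fr\'echet bound \cite{whitt}. This does not tell how the minimum compares with $J$. We know of no earlier lower bound for $\sigma/J$ that is valid for all pairings.

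Several ideas in our proofs come from elsewhere. The limiting relation \eqref{stein} is an identity of Stein type \cite{stein}, and we exploit it by the verification method of optimal control. Lemma \ref{lemRigid}(iii) is a discrete relative of the bounds on the fourth moment of a score due to Lions and Villani \cite{lions} and Bernis \cite{bernis}; see also Bobkov \cite{bob}. For the Hellinger distance and a shift on the integers, our problem concerns pentadiagonal quadratic forms on nonnegative sequences. In that case the constant $4/3$ should be regarded as a continuous counterpart of Hildebrand's extremal circulant copositive matrices \cite[Section 7.2]{hil}, although we do not use them.

The estimator is described in the next subsection. Section \ref{sec2} states the results and Section \ref{sec3} applies them to the usual measures. The proofs are in Section \ref{sec4}, except for a smoothing argument given in Section \ref{annexe}.

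\subsection{Wavelets estimation of the margins}

Here $X$ and $Y$ lie in $\mathbb T=\mathbb R/\mathbb Z$, with Lebesgue measure.

\begin{assumption}\label{A1}
The densities $f$ and $g$ are bounded away from zero and belong to $\mathcal B^t_{\infty,\infty}(\mathbb T)$ for some $t>1/2$.
\end{assumption}

Nothing is assumed about the dependence. Let $K_j$ be the orthogonal projection on the approximation space of level $j$ of a periodized Daubechies basis of regularity greater than $t$. Its kernel satisfies $K_j(x,x)\le C2^j$, and $\|K_jh-h\|_\infty=O(2^{-jt})$ for $h\in\mathcal B^t_{\infty,\infty}$ (see \cite{gine}, Chapter 4). Put
\[
f_n(x)=\frac1n\sum_{i=1}^nK_{j_n}(x,X_i),\qquad g_n(x)=\frac1n\sum_{i=1}^nK_{j_n}(x,Y_i).
\]
Let $J_n=J(f_n,g_n)$ if $f_n$ and $g_n$ are positive on $\mathbb T$, and $J_n=0$ otherwise.

\begin{assumption}\label{A2}
$2^{j_n}/\sqrt n\to0$ and $\sqrt n\,2^{-2tj_n}\to0$.
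\end{assumption}

Such levels exist because $t>1/2$. The choice $2^{j_n}\asymp n^{1/4}$ of \cite{ba} qualifies when $t>1$.

\section{RESULTS}\label{sec2}

Conditions C1-$\phi$ and C2-$\phi$ are in force throughout. We first record the statistical meaning of $\sigma$. The proof of this preliminary result uses standard arguments only.

\begin{theorem}\label{thCLT}
Let $\Pi$ be a pairing with $f\ne g$ and with $r$ and $1/r$ bounded. Then $\sigma>0$, and the following hold.

\noindent (a) Under Assumptions \ref{A1} and \ref{A2}, $\sqrt n(J_n-J)\rightsquigarrow\mathcal N(0,\sigma^2)$.

\noindent (b) Let $d\Pi_\theta=(1+\theta(W-J))\,d\Pi$, and let $J_\theta$ be the divergence between its margins. For any estimators $\widetilde J_n$,
\[
\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le A/\sqrt n}n\,\E_\theta(\widetilde J_n-J_\theta)^2\ge\sigma^2 .
\]
\end{theorem}

The laws $\Pi_\theta$ have the same support as $\Pi$. So (b) applies even when a relation such as $X=Y+\eps$ is known to the statistician.

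\medskip
\noindent\textbf{I - The three constants.}

\smallskip
We say that the end $0$ is \emph{rigid} if $\alpha_0\le1/2$, and that the end $\infty$ is \emph{rigid} if $\alpha_\infty\ge1/2$. An end which is not rigid is \emph{free}. Let $\nu\in\{0,1,2\}$ be the number of rigid ends, and set
\[
c_0=0,\qquad c_1=\frac34,\qquad c_2=\frac43 .
\]
Let $\sigma_\phi(d)$ be the infimum of $\sigma$ over all pairings with $J=d$, on any space. Let $\sigma_{\phi,M}(d)$ be the same infimum under the constraint $1/M\le r\le M$.

\begin{theorem}\label{thMain}
We have
\begin{equation}\label{main}
\lim_{d\downarrow0}\frac{\sigma_\phi(d)}d=c_\nu,\qquad\text{and}\qquad
\lim_{d\downarrow0}\frac{\sigma_{\phi,M}(d)}d=\frac43\quad\text{for every }M>1 .
\end{equation}
In each case, the constant is the limit of $\sigma/J$ along a sequence of pairings on $\mathbb T^2$, with $J\to0$, which have $C^\infty$ densities and satisfy Assumption \ref{A1}.
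\end{theorem}

Thus the wavelets estimator comes arbitrarily close to the constants in \eqref{main}. When the constant is positive, the likelihood ratio of an optimal pairing has only one possible limiting shape.

\begin{theorem}\label{thShape}
Consider a sequence of pairings with $0<J\to0$.

\noindent (a) Suppose that $\nu=2$, or that $1/M\le r\le M$ for a fixed $M$. If $\sigma/J\to4/3$, then
\[
\frac{R-1}{\sqrt{2J}}\rightsquigarrow\sqrt{5/7}\;\mathsf t_7,
\]
where $\mathsf t_7$ has the Student law with seven degrees of freedom.

\noindent (b) Suppose that $\nu=1$. If $\sigma/J\to3/4$, then
\[
\frac{R-1}{\sqrt{2J}}\rightsquigarrow\pm\sqrt{5/32}\,\Big(3S-\frac1S\Big),
\]
where $S>0$ has density proportional to $s^2(1+s^2)^{-5}$. The sign is $+$ if $\infty$ is the rigid end, and $-$ otherwise.
\end{theorem}

\noindent\textbf{II - Extensions to divergences of any size.}

\begin{theorem}\label{thGlobal}
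(a) There is a constant $c>0$ such that $\sigma\ge cJ$ for all pairings if and only if $\nu\ge1$.

\noindent (b) For $\phi(r)=(r-1)^2/2$, every pairing satisfies $\sigma\ge\frac34J$, and $3/4$ is the best constant.
\end{theorem}

\begin{remark}
The statistical reading of \eqref{main} takes $n\to\infty$ first and $J\to0$ afterwards. By the second limit, a constant below $4/3$ requires bounds on $r$ that deteriorate as $J\to0$. In our examples this happens only on sets of vanishing probability.
\end{remark}

\section{Particular cases}\label{sec3}

By the \emph{constant} of a measure we mean the limit, as its value tends to $0$, of the infimum of its efficient standard deviation divided by its value.

\medskip
\noindent\textbf{A - R\'enyi and Tsallis families.}

\smallskip
We have $\mathcal D_{T,\alpha}=\alpha J$ for $\phi''(r)=r^{\alpha-2}$, so that $\alpha_0=\alpha_\infty=\alpha$. Next, $\mathcal D_{R,\alpha}=H(J)$ for a smooth increasing $H$ with $H(0)=0$ and $H'(0)=\alpha$. Its efficient standard deviation is $H'(J)\sigma$, and $JH'(J)/H(J)\to1$. The symmetrized Tsallis measure corresponds to $\phi''(r)=(r^{\alpha-2}+r^{-\alpha-1})/2$. For it, $\alpha_0=\min(\alpha,1-\alpha)$ and $\alpha_\infty=\max(\alpha,1-\alpha)$.

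\begin{corollary}
The constant of $\mathcal D_{T,\alpha}$ and of $\mathcal D_{R,\alpha}$ is $3/4$ if $\alpha\neq1/2$, and $4/3$ if $\alpha=1/2$. The constant of the symmetrized Tsallis measure is $4/3$ for every $\alpha$.
\end{corollary}

\noindent\textbf{B - Kullback-Leibler measure and its symmetric versions.}

\smallskip
For $\mathcal D_{KL}$ we have $\phi''(r)=1/r$, which is the case $\alpha=1$ above. For the Jensen-Shannon measure, after normalization, $\phi''(r)=2/(r(1+r))$. Then $\alpha_0=1$ and $\alpha_\infty=0$, and both ends are free.

\begin{corollary}
As $\mathcal D_{KL}\to0$, uniformly over all pairings,
\[
\Var\Big(\log\frac{f(X)}{g(X)}-\frac{f(Y)}{g(Y)}\Big)\ge\Big(\frac9{16}-o(1)\Big)\mathcal D_{KL}(f,g)^2,
\]
and $9/16$ cannot be improved. The constant of the symmetrized Kullback-Leibler measure is $4/3$. That of the Jensen-Shannon measure is $0$.
\end{corollary}

By Theorem \ref{thGlobal}(a), the displayed inequality holds for all values of $\mathcal D_{KL}$ with some positive constant. We have not determined whether that constant can be taken to be $9/16$.

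\section{PROOFS}\label{sec4}

We begin with three facts that are used throughout. First, since $r$ is the likelihood ratio,
\begin{equation}\label{bias}
\E\,\chi(U)=\E[R\,\chi(R)]
\end{equation}
whenever $\chi\ge0$ or either side is integrable.

Second, $a$ and $b$ are increasing, they vanish at $1$, and $b'=ra'$. Hence $b(r)>a(r)$ for $r\neq1$, and $b(r)-a(r)=(r-1)^2/2+O(|r-1|^3)$. Put $x=a(R)$, $y=a(U)$ and $T=b\circ a^{-1}$. The function $T$ is smooth and increasing, and
\begin{equation}\label{dyn}
y=T(x)+W,\qquad R=T'(x),\qquad T(0)=0,\quad T'(0)=T''(0)=1 .
\end{equation}

Third, there is a \emph{duality}. The function $\tilde\phi(r)=r\phi(1/r)$ satisfies our conditions, with
\[
\tilde a(r)=-b(1/r),\quad\tilde b(r)=-a(1/r),\quad\tilde\alpha_0=1-\alpha_\infty,\quad\tilde\alpha_\infty=1-\alpha_0 .
\]
Replacing $(\phi,X,Y)$ by $(\tilde\phi,Y,X)$ turns $(U,R)$ into $(1/R,1/U)$. It leaves $W$ unchanged and exchanges the two ends, a rigid end remaining rigid.

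\medskip
\noindent\textbf{A - Proof of Theorem \ref{thCLT}.}

\smallskip
The variables $U$ and $R$ have the same essential supremum $\rho\in(1,\infty)$. If $\sigma=0$, then $a(U)=b(R)+J$ almost surely. This gives $a(\rho)=b(\rho)+J$, which contradicts $b(\rho)>a(\rho)$.

(a) Write $j=j_n$. We have $\E\|f_n-K_jf\|_2^2\le C2^j/n$, and $\|h\|_\infty^2\le C2^j\|h\|_2^2$ on the range of $K_j$. Assumption \ref{A2} then gives $\|f_n-f\|_\infty=o_\PP(1)$ and $\|f_n-f\|_2^2=o_\PP(n^{-1/2})$. The same holds for $g_n$. By Taylor's formula,
\[
J_n-J=\int a(r)(f_n-f)-\int b(r)(g_n-g)+o_\PP(n^{-1/2}).
\]
The function $h=a(r)$ is a smooth function of $(f,g)$, so it lies in $\mathcal B^t_{\infty,\infty}$. Let $\PP_{n,X}$ be the empirical measure of the $X_i$. Since $K_j$ is an orthogonal projection,
\[
\int h(f_n-f)=(\PP_{n,X}-\PP_X)h+(\PP_{n,X}-\PP_X)(K_jh-h)-\int(h-K_jh)(f-K_jf).
\]
The last two terms are $O_\PP(n^{-1/2}2^{-jt})$ and $O(2^{-2jt})$. We treat $b(r)$ in the same way and obtain $J_n-J=n^{-1}\sum_i(W_i-J)+o_\PP(n^{-1/2})$, where $W_i$ is the value of $W$ at the $i$-th pair. The central limit theorem gives (a).

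(b) As $W$ is bounded, $(\Pi_\theta)$ is differentiable in quadratic mean at $0$, with Fisher information $\sigma^2$. Its margins have densities $f(1+\theta\E[W-J\mid X=\cdot\,])$ and $g(1+\theta\E[W-J\mid Y=\cdot\,])$. So the derivative of $J_\theta$ at $0$ is $\E[(a(U)-b(R))(W-J)]=\sigma^2$. The local asymptotic minimax theorem \cite[Theorem 8.11]{vdv} bounds the risk in (b) from below by the squared derivative divided by the information, which is $\sigma^2$. $\blacksquare$

\medskip
\noindent\textbf{B - Proof of the lower bounds in Theorem \ref{thMain}.}

\smallskip
The first lemma contains all that we need about a rigid end. Write $z_\pm=\max(\pm z,0)$ and $\omega=\|W_-\|_2$. Since $J\ge0$, we have $\omega\le\sigma$.

\begin{lemma}\label{lemRigid}
Suppose that $\infty$ is rigid, or consider only pairings with $r\le M$. There are positive constants $C$, $C_\rho$ and $\delta$, independent of the pairing, such that

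\noindent (i) $\E\,a(U)\le C+\omega$;

\noindent (ii) $\PP(U>\rho)\le C_\rho\,\omega^2$ for each $\rho>1$;

\noindent (iii) $\E[x^4\,1_{\{0<x\le\delta\}}]\le C\omega^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: (i), and (ii) for large $\rho$.} Both are trivial if $r\le M$, so let $\alpha_\infty\ge1/2$. There is $\xi>0$ such that
\begin{equation}\label{xi}
2\sqrt r\,(a(r)-\xi)_+\le(b(r)-\xi)_+\qquad\text{for all }r>0 .
\end{equation}
Indeed, if $\alpha_\infty<1$, take $\xi=\sup a<\infty$. If $\alpha_\infty\ge1$, then $b(r)\asymp r^{\alpha_\infty}$ and $a(r)=O(r^{\alpha_\infty-1}\log r)$ at infinity. So $2\sqrt r\,a(r)\le b(r)$ beyond some $\bar r>1$, and we take $\xi=a(\bar r)$.

Let $A=\|(a(U)-\xi)_+\|_2$ and $B=\|(b(R)-\xi)_+\|_2$. Both are finite. By \eqref{bias} and \eqref{xi}, $2A\le B$. Since $b(R)\le a(U)+W_-$, we also have $B\le A+\omega$. Hence $A\le\omega$, which gives (i), and $B\le2\omega$. Because $\alpha_\infty\ge1/2$, we have $r\le C(b(r)-\xi)_+^2$ for all large $r$. So for large $\rho$,
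\[
\PP(U>\rho)=\E[R\,1_{\{R>\rho\}}]\le4C\omega^2 .
\]

\emph{Step 2: (ii) for all $\rho>1$.} Let $\rho_*$ be the infimum of the $\rho>1$ for which a constant $C_\rho$ exists. Suppose that $\rho_*>1$. As $b(\rho_*)>a(\rho_*)$, we can choose $1<\rho<\rho_*<\rho'$ with $\gamma=b(\rho)-a(\rho')>0$. If $R>\rho$ and $U\le\rho'$, then $W<-\gamma$. Using \eqref{bias}, we get
\[
\PP(U>\rho)\le\rho'\,\PP(R>\rho)+\PP(U>\rho')\le\big(\rho'\gamma^{-2}+(\rho'+1)C_{\rho'}\big)\omega^2 .
\]
This contradicts the definition of $\rho_*$.

\emph{Step 3: (iii).} By \eqref{dyn}, $T(z)^3-T'(z)z^3=z^4/2+O(z^5)$. Choose $\delta>0$ in the range of $a$ such that $T(z)\le2z$ and $T(z)^3-T'(z)z^3\ge z^4/3$ on $[0,\delta]$. Put $\chi(z)=\min(z_+,2\delta)^3$ and $\Delta=\chi(y)-R\chi(x)$. Then $\E\Delta=0$ by \eqref{bias}.

If $x\le0$, then $\Delta\ge0$. If $x>\delta$, then $\Delta\ge-8\delta^3R$. If $0<x\le\delta$, then $\chi(y)\ge T(x)^3-3T(x)^2W_-$, and therefore
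\[
\Delta\ge x^4/3-12x^2W_-\ge x^4/6-216\,W_-^2 .
\]
It follows that $\frac16\E[x^41_{\{0<x\le\delta\}}]\le216\,\omega^2+8\delta^3\PP(U>a^{-1}(\delta))$. We conclude by (ii).
\end{proof}

Until the end of Part C, when the constraint $1/M\le r\le M$ is imposed, we count both ends as rigid and put $\nu=2$.

\begin{lemma}\label{lemLimit}
Consider a sequence of pairings with $0<J\to0$ and $\sigma/J\to\ell<\infty$. Fix $m>0$ and put $\eps=\sqrt{J/m}$. Then $((R-1)/\eps,\,W/\eps^2)$ is tight. Every weak limit point $(Z,V)$ satisfies $\E V=m$, $\Var\,V\le m^2\ell^2$, and
\begin{equation}\label{stein}
\E\Big[\chi'(Z)\Big(\frac{Z^2}2+V\Big)-Z\chi(Z)\Big]=0\qquad\text{for all }\chi\in C_c^\infty(\mathbb R).
\end{equation}
Moreover, $\E Z_+^4<\infty$ if $\infty$ is rigid, and $\E Z_-^4<\infty$ if $0$ is rigid.
\end{lemma}

\begin{proof}
We have $\phi(r)\ge c\min((r-1)^2,1)$ and $\E\phi(R)=m\eps^2$, so $(R-1)/\eps$ is tight. The variables $W/\eps^2$ have mean $m$, and their variances tend to $m^2\ell^2$. They are thus uniformly integrable, and the claims on $V$ follow. By \eqref{dyn}, each of $x/\eps$, $y/\eps$ and $b(U)/\eps=T(y)/\eps$ equals $(R-1)/\eps+o_\PP(1)$.

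By \eqref{bias} and \eqref{dyn}, $\E\,\Gamma_\eps(x/\eps,W/\eps^2)=0$, where
\[
\Gamma_\eps(z,v)=\frac1\eps\Big[\chi\Big(\frac{T(\eps z)}\eps+\eps v\Big)-T'(\eps z)\chi(z)\Big].
\]
As $\eps\to0$, $\Gamma_\eps(z,v)\to\chi'(z)(z^2/2+v)-z\chi(z)$ locally uniformly. Since $T$ is increasing and $T(\eps z)/\eps\to z$, the functions $\Gamma_\eps(\cdot,0)$ vanish outside a fixed compact set for small $\eps$. Also $|\Gamma_\eps(z,v)-\Gamma_\eps(z,0)|\le\|\chi'\|_\infty|v|$. Hence $|\Gamma_\eps(z,v)|\le C(1+|v|)$, and uniform integrability yields \eqref{stein}.

Finally, $\omega^2=O(\eps^4)$. If $\infty$ is rigid, Lemma \ref{lemRigid}(iii) and Fatou's lemma give $\E Z_+^4<\infty$. If $0$ is rigid, duality gives the bound (iii) with $-b(U)$ in place of $x$, whence $\E Z_-^4<\infty$.
\end{proof}

We now solve the limiting problem. The equation $z=3s-1/s$ defines a smooth increasing bijection from $s\in(0,\infty)$ to $z\in\mathbb R$. Set
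\[
\begin{array}{lll}
\Psi_1(z)=6s(1+s^2),&\quad\lambda_1=9,&\quad m_1=16/5,\\[3pt]
\Psi_2(z)=\frac29z^3+4z,&\quad\lambda_2=16,&\quad m_2=9/5 .
\end{array}
\]
Then $\Psi_1'(z)=6s^2$ and $\Psi_2'(z)=\frac23z^2+4$. In both cases, substitution shows that
\[
\Psi_\nu'(z)\Big(\frac{z^2}2+5\Big)-\frac{\Psi_\nu'(z)^2}4-z\Psi_\nu(z)=\lambda_\nu .
\]
Equivalently, for all real $z$ and $v$,
\begin{equation}\label{square}
(v-5)^2-\lambda_\nu+\Big[\Psi_\nu'(z)\Big(\frac{z^2}2+v\Big)-z\Psi_\nu(z)\Big]=\Big(v-5+\frac{\Psi_\nu'(z)}2\Big)^2 .
\end{equation}

There is nothing to prove for $\nu=0$. For $\nu\in\{1,2\}$, take a sequence as in Lemma \ref{lemLimit}, with $m=m_\nu$, and a limit point $(Z,V)$. Relation \eqref{stein} is invariant under $Z\mapsto-Z$. If $0$ is the only rigid end, we make this change of sign. Then $\E Z_+^4<\infty$ if $\nu=1$, and $\E Z^4<\infty$ if $\nu=2$.

We claim that \eqref{stein} holds for $\chi=\Psi_\nu$. Apply it to $\chi=\Psi_\nu\,\zeta(\cdot/L)$, where $L\ge1$ and $\zeta\in C_c^\infty$ equals $1$ near $0$. Uniformly in $L$, we have $|\chi'(z)|\le C(|\Psi_\nu'(z)|+|\Psi_\nu(z)|/(1+|z|))$. Both functions satisfy $\Psi_\nu=O(|z|^3)$ and $\Psi_\nu'=O(z^2)$ at infinity. As $z\to-\infty$, moreover, $\Psi_1=O(|z|^{-1})$ and $\Psi_1'=O(z^{-2})$. So the integrand is dominated by $C(1+V^2+Z_+^4)$ if $\nu=1$, and by $C(1+V^2+Z^4)$ if $\nu=2$. The claim follows on letting $L\to\infty$.

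Now take expectations in \eqref{square}. In both cases $\lambda_\nu-(5-m_\nu)^2=(12/5)^2=m_\nu^2c_\nu^2$. Therefore
\begin{equation}\label{key}
m_\nu^2\ell^2\ge\Var\,V=m_\nu^2c_\nu^2+\E\Big(V-5+\frac{\Psi_\nu'(Z)}2\Big)^2 .
\end{equation}
Thus $\ell\ge c_\nu$, which proves both lower bounds in \eqref{main}. $\blacksquare$

\medskip
\noindent\textbf{C - Proof of Theorem \ref{thShape}.}

\smallskip
Here $\ell=c_\nu$, so \eqref{key} forces $V=5-\Psi_\nu'(Z)/2$. By \eqref{stein}, the law $P_Z$ solves $(\tau P_Z)'=-zP_Z$ in the sense of distributions, where $\tau(z)=z^2/2+5-\Psi'_\nu(z)/2$. Explicitly,
\[
\tau=3+\frac{z^2}6\quad(\nu=2),\qquad\qquad\tau=\frac{1+s^2}2\,\frac{dz}{ds}\quad(\nu=1).
\]
Since $\tau$ is smooth and positive, $P_Z$ is proportional to $\tau^{-1}\exp(-\int z\tau^{-1}dz)\,dz$.

For $\nu=2$, this is proportional to $(1+z^2/18)^{-4}dz$. For $\nu=1$, we have $\int z\tau^{-1}dz=4\log(1+s^2)-2\log s$, which gives $s^2(1+s^2)^{-5}ds$. The limit point is therefore unique. Dividing $Z$ by $\sqrt{2m_\nu}$, and undoing the possible change of sign, we obtain the stated laws. $\blacksquare$

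\medskip
\noindent\textbf{D - Proof of the upper bounds in Theorem \ref{thMain}.}

\smallskip
\emph{Step 1: shifts on the integers.} Let $(r_k)_{k\in\mathbb Z}$ be a positive sequence which equals a constant less than $1$ near $-\infty$ and a constant greater than $1$ near $+\infty$. Choose $p_0>0$ and define $(p_k)$ by $p_{k-1}=r_kp_k$. This sequence is summable. Let $\PP(Y=k)$ be proportional to $p_k$, and let $X=Y+1$. This is a pairing whose likelihood ratio at $k$ is $r_k$. On $\{Y=k\}$, the variable $W$ equals $w_k=a(r_{k+1})-b(r_k)$. For any $\eps>0$, put $\Sigma_j=\eps\sum_kp_k(w_k/\eps^2)^j$, $j=0,1,2$. Then
\begin{equation}\label{sums}
J=\eps^2\,\Sigma_1/\Sigma_0,\qquad1+\sigma^2/J^2=\Sigma_0\Sigma_2/\Sigma_1^2 .
\end{equation}

\emph{Step 2: the profiles.} If $\nu=1$, we may assume by duality that $\infty$ is the rigid end. Let $q=q_\nu$, where
\[
q_0(u)=\sin u,\qquad q_1(u)=2\sin u+\sin2u,\qquad q_2(u)=3\sin u-\sin3u .
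\]
For the second limit in \eqref{main}, take $q=q_2$ whatever $\phi$ is. These functions are positive on $(0,\pi)$. Their zeros at $0$ and $\pi$ have orders $(1,1)$, $(1,3)$ and $(3,3)$ respectively. We attach $u=0$ to the end $0$ and $u=\pi$ to the end $\infty$. A simple zero then occurs only at a free end.

Put $z=-2q'/q$ and $v=z'-z^2/2=-2q''/q$, and let $I_j=\int_0^\pi q^2v^j\,du$. Then $I_1>0$, and by the orthogonality of the sines,
\begin{equation}\label{ratio}
\frac{I_0I_2}{I_1^2}=1,\qquad\frac{5\cdot20}{8^2}=\frac{25}{16},\qquad\frac{10\cdot90}{18^2}=\frac{25}9
\end{equation}
for $q_0$, $q_1$, $q_2$ respectively. These numbers are $1+c_0^2$, $1+c_1^2$ and $1+c_2^2$.

\emph{Step 3: the central part.} Fix $h>0$ so small that $z(h)<0<z(\pi-h)$. For large $N$, put $\eps=(\pi-2h)/N$ and $u_k=h+k\eps$. For $0\le k\le N$, let
\[
p_k=q(u_k)^2,\qquad r_k=q(u_{k-1})^2/q(u_k)^2 .
\]
For fixed $h$, uniformly in $k$, we have $r_k=1+\eps z(u_k)+O(\eps^2)$ and $r_{k+1}-r_k=\eps^2z'(u_k)+O(\eps^3)$. Hence, for $0\le k<N$,
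\[
w_k=[a(r_{k+1})-a(r_k)]-[b(r_k)-a(r_k)]=\eps^2v(u_k)+O(\eps^3).
\]
The contribution of these indices to $\Sigma_j$ tends to $\int_h^{\pi-h}q^2v^j\,du$ as $N\to\infty$.

\emph{Step 4: the tails.} We define $r_k$ for $k<0$ in such a way that the indices $k<0$ contribute negligibly when $N\to\infty$ and then $h\to0$. We shall always have $r_k\le r_0<1$ for $k<0$, so that
\begin{equation}\label{mass}
\eps\sum_{k<0}p_k\le\frac{\eps p_0}{1-r_0}\longrightarrow\frac{q(h)^2}{|z(h)|}\qquad(N\to\infty).
\end{equation}
Note that $|z(h)|\asymp1/h$.

If $q$ has a triple zero at $0$, put $r_k=r_0$ for $k<0$. Then $w_k=a(r_0)-b(r_0)\sim-\eps^2z(h)^2/2$. In the limit, the contribution to $\Sigma_j$ is at most $q(h)^2|z(h)|^{2j-1}=O(h^{7-2j})$ in absolute value.

If the zero is simple, then $\alpha_0>1/2$, and so $\eta\,a(\eta)^2\to0$ as $\eta\to0$. Choose $\eta_0<\min(r_0,1/2)$ with $\eta_0a(\eta_0)^2\le\eps^4$, and define $\eta_{i+1}$ by $a(\eta_{i+1})=b(\eta_i)$. Since $a<b<0$ on $(0,1)$, this sequence is well defined and increases to $1$. Let $L$ be such that $\eta_L\le r_0<\eta_{L+1}$, and put
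\[
r_{-1}=\eta_L,\quad r_{-2}=\eta_{L-1},\quad\dots,\qquad r_k=\eta_0\ \text{ for }k\le-L-1 .
\]
There are three kinds of indices.
\begin{itemize}
\item For $k=-1$, we have $a(r_0)-b(r_0)\le w_{-1}\le0$. So $w_{-1}=O(\eps^2)$, while $p_{-1}\le p_0$.
\item For $-L-1\le k\le-2$, we have $w_k=0$.
\item For $k\le-L-2$, we have $|w_k|\le|a(\eta_0)|$, and these $p_k$ have sum at most $2\eta_0p_0$.
\end{itemize}
Thus the contribution to $\Sigma_2$ is $O(\eps)$. By \eqref{mass}, the contribution to $\Sigma_0$ has upper limit $O(h^3)$. The contribution to $\Sigma_1$ tends to $0$ by the Cauchy-Schwarz inequality.

The indices $k\ge N$ are handled by duality. The sequences $\tilde r_k=1/r_{N-k}$ and $\tilde p_k=p_{N-1-k}$ satisfy $\tilde p_{k-1}=\tilde r_k\tilde p_k$ and $\tilde a(\tilde r_{k+1})-\tilde b(\tilde r_k)=w_{N-1-k}$. Also $\tilde p_0\to q(\pi-h)^2$ and $1-\tilde r_0\sim\eps z(\pi-h)$. So we define $\tilde r_k$ for $k<0$ by the construction above, applied to $\tilde\phi$ and to the zero of $q$ at $\pi$. Altogether,
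\begin{equation}\label{conv}
\lim_{h\to0}\limsup_{N\to\infty}|\Sigma_j-I_j|=0,\qquad j=0,1,2 .
\end{equation}

\emph{Step 5: prescribing $J$.} Let $0<\gamma<1$, and write $J^{(N)}$ and $\sigma^{(N)}$ for the values just constructed. By \eqref{sums} and \eqref{conv}, we can fix $h$ such that $J^{(N)}\to0$ and, for all large $N$,
\[
1+\big(\sigma^{(N)}/J^{(N)}\big)^2\le I_0I_2/I_1^2+\gamma,\qquad J^{(N+1)}\ge(1-\gamma)J^{(N)}>0 .
\]
Given a small $d$, take the largest $N$ with $J^{(N)}\ge d$. Then $\vartheta=d/J^{(N)}$ lies in $[1-\gamma,1]$. Use this pairing with probability $\vartheta$, and otherwise let $X=Y$ be an extra point. At that point $r=1$ and $W=0$. The new pairing has $J=d$, and $1+\sigma^2/J^2=\E W^2/J^2$ has been divided by $\vartheta$. Since $\gamma$ is arbitrary, \eqref{ratio} gives the upper bound in the first limit of \eqref{main}.

When $q=q_2$, we have $\sup_k|r_k-1|=O(\eps)$. The constraint $1/M\le r\le M$ is then met for small $d$, which gives the second limit. In all cases $r$ takes finitely many values, so the last assertion of the theorem follows from Lemma \ref{lemSmooth} below. $\blacksquare$

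\medskip
\noindent\textbf{E - Proof of Theorem \ref{thGlobal}.}

\smallskip
(a) If $\nu=0$, Theorem \ref{thMain} shows that no such $c$ exists. Otherwise we may assume that $\infty$ is rigid. Suppose that $\sigma/J\to0$ along a sequence of pairings.

If $0$ is free, $b$ is bounded below. If $0$ is rigid, the dual form of Lemma \ref{lemRigid}(i) gives $-\E\,b(R)\le C+\sigma$. In both cases $J=\E\,a(U)-\E\,b(R)\le C'+2\sigma$. So $J$ stays bounded, and $\sigma\to0$.

For every $\rho>1$, Lemma \ref{lemRigid}(ii) gives
\[
\tfrac12\E|R-1|=\E(R-1)_+\le\rho-1+\PP(U>\rho)\le\rho-1+C_\rho\sigma^2 .
\]
Hence $\E|R-1|\to0$. By \eqref{bias}, both $R$ and $U$ tend to $1$ in probability, and so $W\to0$ in probability. Since also $W-J\to0$ in probability, we get $J\to0$. This contradicts Theorem \ref{thMain}.

(b) Here $x=R-1$, $T(x)=x+x^2/2$ and $\E R^4<\infty$. Assume that $J>0$, and put $\eps^2=J/m_1$, $Z=x/\eps$ and $V=W/\eps^2$. Then $y/\eps=Z+\eps(Z^2/2+V)$ exactly. The function $\Psi_1$ is convex, because $\Psi_1'=6s^2$ is increasing. So \eqref{bias} gives
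\[
0=\E\big[\Psi_1(y/\eps)-(1+\eps Z)\Psi_1(Z)\big]\ge\eps\,\E\Big[\Psi_1'(Z)\Big(\frac{Z^2}2+V\Big)-Z\Psi_1(Z)\Big],
\]
all the terms being integrable. By \eqref{square}, $\E(V-5)^2\ge9$. As $\E V=16/5$, this says that $\Var\,V\ge(12/5)^2$, that is, $\sigma\ge\frac34J$. The constant is optimal by Theorem \ref{thMain}. $\blacksquare$

\section{Annexe}\label{annexe}

We check that the discrete pairings of Part D can be replaced by pairings to which the wavelets estimator applies.

\begin{lemma}\label{lemSmooth}
Let $\Pi$ be a pairing whose likelihood ratio takes the finitely many values $\rho_1<\dots<\rho_l$, each with positive probability. There are pairings on $\mathbb T^2$ with $C^\infty$ densities, $g=1$ and $\rho_1\le f\le\rho_l$, whose values of $(J,\sigma)$ tend to those of $\Pi$.
\end{lemma}

\begin{proof}
Divide $\mathbb T$ into arcs $A_i$ of lengths $|A_i|=\PP(R=\rho_i)$. Let $(X',Y')$ have density $\PP(U=\rho_i,R=\rho_k)/(|A_i||A_k|)$ on $A_i\times A_k$. Then $Y'$ is uniform. By \eqref{bias}, the density $f_0$ of $X'$ equals $\rho_i$ on $A_i$. So $(f_0(X'),f_0(Y'))$ has the law of $(U,R)$.

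Let $\xi_1$ and $\xi_2$ be independent of each other and of $(X',Y')$, with a $C^\infty$ density of compact support. The pair $(X'+\delta\xi_1,Y'+\delta\xi_2)$, taken modulo $1$, has a $C^\infty$ density. Its second margin is uniform, and its first has a density $f_\delta$ with values in $[\rho_1,\rho_l]$. Almost surely, $X'$ and $Y'$ are interior points of arcs. Hence $f_\delta(X'+\delta\xi_1)=f_0(X')$ and $f_\delta(Y'+\delta\xi_2)=f_0(Y')$ for all small $\delta$. The result follows by bounded convergence.
\end{proof}

For these pairings, the laws $\Pi_\theta$ of Theorem \ref{thCLT}(b) also have $C^\infty$ densities and, for small $\theta$, margins bounded away from zero. So both parts of Theorem \ref{thCLT} hold within the smooth model.

\end{document}
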